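# Heat Kernel Interpolation at Random Points: Stability without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for spectral algorithms with the heat kernel require many more samples than retained eigenfunctions. We remove this requirement on closed flat manifolds of dimension $m\ge2$. We prove that the square matrix formed by the first $n$ Laplace eigenfunctions at $n$ independent uniform points has smallest singular value at least $\exp(-n^{o(1)})$ with high probability. The standard argument gives only $\exp(-Cn^{1/m}\log n)$, and the new bound is false on the circle. As a consequence, heat kernel interpolation at random points converges for every Gevrey function, although such functions generally lie outside all diffusion spaces. Its worst-case error matches that of the best method using $n$ function values, up to a factor $\exp(n^{o(1)})$. The proof is an induction on scales, which shows that approximate left and right null vectors of the matrix cannot be large near each other.

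## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be a sample whose inputs are independent and uniform on a closed $m$-dimensional manifold $\mathcal M$, with labels $y_i=f^*(x_i)+\varepsilon_i$. A spectral algorithm estimates $f^*$ by applying a filter with parameter $\lambda$ to a kernel matrix. Xia and Shi [1] analysed these algorithms for the heat kernel. They obtained nearly parametric rates even in the hard learning scenario, where $f^*$ lies outside the reproducing kernel Hilbert space (RKHS).

Their proof compares the empirical covariance operator with its mean, and it needs $\lambda$ to be at least a negative power of $n$. Sharper comparisons [2, 3] need $n\gtrsim k\log k$ samples to retain $k$ eigenfunctions. When the labels are accurate, one would like to use all $n$ degrees of freedom and let $\lambda$ tend to zero. Oversampling is costly here, because the error decays exponentially in a power of $k$. Even the constant oversampling available for selected points [6, 7] changes the exponent.

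For $\lambda=0$ the estimator is the kernel interpolant. Kernels of finite smoothness are known to interpolate targets outside their RKHS well [8], whereas Gaussian kernels can exhibit a Runge phenomenon [9]. For the heat kernel, the question is governed by the square matrix
$$\Phi_n=(\varphi_j(x_i))_{1\le i,j\le n},$$
where $\varphi_j$ are the Laplace eigenfunctions. On a torus this is a multivariate random Vandermonde matrix.

Such matrices are almost surely invertible [4]. Bounding the distance from each row to the span of the others by a Remez inequality gives $s_{\min}(\Phi_n)\ge\exp(-Cn^{1/m}\log n)$ with high probability. This suffices for the leading exponent on diffusion spaces, but it does not give convergence even for analytic targets. We know of no better earlier bound for $m\geq 2$. The closest work is that of Tucci and Whiting [5], who showed that for $m=1$ the smallest singular value is as small as $\exp(-c\sqrt n)$.

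Our main contribution is the bound
$$s_{\min}(\Phi_n)\ge\exp(-n^{o(1)})$$
on every closed flat manifold of dimension $m\ge2$ (Theorem 1). Our second contribution is an error bound for spectral algorithms that holds uniformly down to $\lambda=0$ (Theorem 2). For exact labels and $\lambda=0$ it is optimal up to a factor $\exp(n^{o(1)})$, and it fails on the circle (Theorem 3).

The role of the dimension has a simple explanation. In a cube of side $R$, measured in wavelengths, the number of inputs fluctuates by about $R^{m/2}$. Moving the boundary of the frequency set by $1/R$ changes the local number of degrees of freedom by about $R^{m-1}$. The second quantity can absorb the first exactly when $m\ge2$.

The proof borrows several ideas. The leave-one-out step is standard in random matrix theory [10], and the comparison of densities through windows goes back to Landau [15]. The induction is in the spirit of multiscale analysis [14]. We adapt the doubling of variables of Ishii and Lions [12], and a dichotomy from the regularity theory of nonlocal equations [13]. The main new step is the separation result, Proposition 1.

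Section 2 fixes the notation and Section 3 states the results. Section 4 proves the upper bounds and Section 5 the lower bounds.

## 2 Preliminaries

Let $\mathcal M=\mathbb R^m/G$ be a closed connected flat manifold, for example a flat torus. The group $G$ acts freely by isometries and, by Bieberbach's theorem, contains a lattice of finite index. We identify functions on such a manifold with their lifts to $\mathbb R^m$. The symbol $\|\cdot\|$ denotes the $L^2$ norm for the uniform probability measure.

Let $0=\mu_1\le\mu_2\le\cdots$ be the Laplace eigenvalues, with orthonormal eigenfunctions $\varphi_j$, and put $V_n=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. Weyl's law [16] gives
$$\#\{j:\mu_j\le u\}=|B(0,1)|\operatorname{vol}(\mathcal M)\Big(\frac{\sqrt u}{2\pi}\Big)^m+O(u^{\frac{m-1}2}),\qquad \sum_{\mu_j\le u}|\varphi_j(x)|^2\le C(1+u)^{\frac m2}.\tag{2.1}$$

Fix $t>0$. For $f=\sum_jf_j\varphi_j$, the power norms are $\|f\|_\gamma^2=\sum_je^{\gamma t\mu_j}|f_j|^2$. The diffusion space $\mathcal H_t$ corresponds to $\gamma=1$. It is the RKHS of the heat kernel $H_t(x,z)=\sum_je^{-t\mu_j}\varphi_j(x)\overline{\varphi_j(z)}$.

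Write $\|y\|_n^2=n^{-1}\sum_i|y_i|^2$, and use the same notation for the sample values of a function. Let $S:\mathcal H_t\to(\mathbb C^n,\|\cdot\|_n)$ be evaluation at the inputs. The spectral algorithm is
$$f_{D,\lambda}=\mathcal L_\lambda y=g_\lambda(S^*S)S^*y.$$
As in [1], the filter has qualification at least $1/2$:
$$0\le sg_\lambda(s)\le1,\qquad \lambda g_\lambda(s)\le1,\qquad (1-sg_\lambda(s))\sqrt s\le\sqrt\lambda.\tag{2.2}$$
We allow $\lambda=0$, with $g_0(s)=1/s$ for $s>0$ and $g_0(0)=0$. Then $f_{D,0}$ is the interpolant of least $\mathcal H_t$ norm.

Write $e(s)=e^{2\pi is}$. The *spectrum* of a function on $\mathbb R^m$ is the support of its Fourier transform with respect to $e(\xi\cdot x)$. For an $N\times N'$ matrix, $s_{\min}$ is the least of its $\min(N,N')$ singular values.

For $m\ge2$ and $0\le\eta\le1/2$, let $\mathcal K(\eta)$ be the class of convex bodies $K$ whose support function $h_K\in C^2(\mathbb S^{m-1})$ satisfies
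$$|h_K-1|\le\eta,\qquad (1-\eta)I\le\nabla^2h_K+h_KI\le(1+\eta)I.$$
The body with support function $h_K+a$ is denoted by $K_a$. We use the following standard facts; see [17] for the first three.

- **(K1)** Every $C^2$ function satisfying these bounds is a support function.
- **(K2)** If $\xi_0\in\partial K$ has outer normal $\omega$ and $|v|^2\le-v\cdot\omega$, then $\xi_0+v\in K$. This is Blaschke's rolling theorem for a ball of radius $1/2$.
- **(K3)** The derivative of the volume $|K|$ under a variation $\dot h$ of $h_K$ is $\int\dot h\det(\nabla^2h_K+h_KI)\,d\omega$.
- **(K4)** Uniformly in $K$ and $L\ge1$, we have $\#(K\cap L^{-1}\mathbb Z^m)=|K|L^m+O(L^{m-1})$.

We also need a Remez inequality.

**Lemma 1** (Kovrijkine [11, Lemma 1]). *Let $\phi$ be entire, with $|\phi(0)|\ge1$ and $\max_{|s|\le4}|\phi(s)|\le 2^{d}$. There is an absolute constant $C$ such that, for every $E\subset[0,1]$ of positive measure,*
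$$\sup_{[0,1]}|\phi|\le(C/|E|)^{d}\sup_E|\phi|.$$

## 3 Main Results

**Assumption 1.** The manifold $\mathcal M$ is closed, connected and flat, of dimension $m\ge2$. The inputs are independent and uniform.

**Assumption 2.** The target satisfies $\|f^*\|_\psi^2:=\sum_je^{\psi(\mu_j)}|f_j^*|^2<\infty$. Here either $\psi(u)=\beta tu$ with $0<\beta\le1$, or $\psi(u)=\alpha u^\theta$ with $\alpha>0$ and $0<\theta<1$.

The first choice is the source condition of [1]. The second is much weaker. It covers all analytic functions when $\theta=1/2$, and all Gevrey functions of order $1/(2\theta)$ when $\theta<1/2$, for a suitable $\alpha$.

**Theorem 1.** *Under Assumption 1, there is a constant $C\geq1$ depending only on $m$ such that, for all sufficiently large $n$,*
$$\mathbb P\big(s_{\min}(\Phi_n)\ge e^{-E_n}\big)\ge1-e^{-(\log n)^2/2},$$
*where*
$$E_n=\begin{cases}\exp\big(C\sqrt{\log n\,\log\log n}\big),&m=2,\\[2pt] (\log n)^{C\log\log n},&m\ge3.\end{cases}$$
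*In particular, $E_n=n^{o(1)}$.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For all sufficiently large $n$, on the event of Theorem 1, the following holds simultaneously for all $\lambda\in[0,1]$, all filters (2.2), all targets and all error vectors $\varepsilon$. With $\Lambda=\min\{t^{-1}\log(1/\lambda),\,\mu_{n+1}\}$,*
$$\|f_{D,\lambda}-f^*\|_\infty\le e^{3E_n}\Big(e^{-\psi(\Lambda)/2}\|f^*\|_\psi+\|\varepsilon\|_n\Big).$$
*If $\psi(u)=\beta tu$ and $0\le\gamma\le\beta$, then also*
$$\|f_{D,\lambda}-f^*\|_\gamma\le e^{3E_n}e^{\gamma t\Lambda/2}\Big(e^{-\beta t\Lambda/2}\|f^*\|_\beta+\|\varepsilon\|_n\Big).$$

The quantity $\psi(\mu_{n+1})$ grows like a positive power of $n$, so it dominates $E_n$. By the Borel–Cantelli lemma, interpolation of exact labels almost surely converges uniformly for every Gevrey function. The algorithm needs no knowledge of $\psi$. The next theorem shows that its exponent is optimal, and that $m\ge2$ is necessary.

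**Theorem 3.** *Let the labels be exact.*

*(a) For any $n$ inputs and any estimator $\hat f$,*
$$\sup_{\|f^*\|_\psi\le1}\|\hat f-f^*\|\ge e^{-\psi(\mu_{n+1})/2},\qquad \sup_{\|f^*\|_\beta\le1}\|\hat f-f^*\|_\gamma\ge e^{-(\beta-\gamma)t\mu_{n+1}/2}\quad(0\le\gamma\le\beta).$$

*(b) Let the inputs be independent and uniform on $\mathbb R/\mathbb Z$. For all large odd $n$, with probability at least $1/3$,*
$$\sup_{\|f^*\|_\psi\le1}\|f_{D,0}-f^*\|_\infty\ge e^{\sqrt n/5-\psi(\mu_{n+1})/2}.$$
*The right-hand side tends to infinity when $\theta<1/4$.*

These results have three limitations. The proof uses flatness and does not cover curved manifolds. We do not prove a polynomial lower bound for $s_{\min}(\Phi_n)$, although we expect one. Finally, for noise of constant size, Theorem 2 bounds the amount of overfitting but does not give consistency.

## 4 Upper Bounds Analysis

### 4.1 Setting up the induction

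In Subsections 4.1–4.4, lengths are measured in wavelengths and scalars are complex. Constants $c,C$ depend only on $m$. The integer $\ell$ is sufficiently large in terms of $m$; eventually $\ell=\lceil\log n\rceil$. We consider an integer $p$ and real numbers $R,\eta,\delta$ with
$$p\ge\ell^2,\qquad \ell p\le R\le e^\ell,\qquad 1/\ell\le\eta\le1/2,\qquad\delta\ge e^{-\ell^2}.\tag{4.1}$$

**Property $\mathsf P(R,p,\eta,\delta)$.** Let $K\in\mathcal K(\eta)$ and $L\in[\ell^3p,R]$, and let $N\ge1$ satisfy
$$\big|N-|K|L^m\big|\ge pL^{m-1}.$$
Then, for $N$ independent uniform points in a cube of side $L$, the matrix
$$F=\big(e(\xi\cdot x_i)\big)_{i\le N,\ \xi\in K\cap L^{-1}\mathbb Z^m}\tag{4.2}$$
satisfies $s_{\min}(F)\ge e^{-p}$ with probability at least $1-\delta$.

This property covers both slightly tall and slightly wide matrices. We will apply it inside the following objects. A *$(K,R,p)$-model* consists of a closed flat manifold $\mathcal N=\mathbb R^m/G$, a finite-dimensional space $V$ of smooth functions on $\mathcal N$, and $N$ independent uniform points $x_i$, subject to three conditions.

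- **(M1)** The diameter of $\mathcal N$ is at most $me^\ell$, and its injectivity radius is at least $R/\sqrt\ell$.
- **(M2)** Every $f\in V$ has spectrum in $K_{p/R}$. Also, $V$ contains $\sum_{g\in G}\phi\circ g$ for every Schwartz function $\phi$ with spectrum in $K_{-p/R}$.
- **(M3)** $\big|N/\operatorname{vol}(\mathcal N)-|K|\big|\le2p/R$.

In a model, $N\le e^{C\ell}$. Each $f\in V$ has spectrum in $B(0,2)$, so convolution with a fixed Schwartz function reproduces it. The Cauchy–Schwarz inequality then gives
$$\|f\|_\infty\le C\operatorname{vol}(\mathcal N)^{1/2}\|f\|\le e^{C\ell}\|f\|.\tag{4.3}$$

Put $\sigma=e^{-\ell^7p}$. We call $f\in V$ *near-null* if
$$\|f\|\le1,\qquad\sum_i|f(x_i)|^2\le\sigma^2.$$
We call $w\in\mathbb C^N$ a *near-relation* if
$$\sum_i|w_i|^2\le1,\qquad\Big|\sum_iw_if(x_i)\Big|\le\sigma\|f\|\quad\text{for all }f\in V.$$
Our aim is to show that these two objects cannot be large near each other. At short range this follows from independence.

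**Lemma 2.** *Let $d=\ell^4p$. In a model, with probability at least $1-e^{-\ell^2}$, there are no near-null $f$, near-relation $w$, point $x$ and index $i$ with*
$$\operatorname{dist}(x,x_i)\le d,\qquad |f(x)|\ge e^{-d},\qquad |w_i|\ge e^{-d}.$$

*Proof.* Cover $\mathcal N$ by $e^{C\ell}$ unit balls. Fix one such ball $B$ and an index $i$, and condition on the other points. Suppose that some $f_B\in V$ satisfies
$$\|f_B\|\le1,\qquad \sum_{l\ne i}|f_B(x_l)|^2\le\sigma^2,\qquad |f_B(x)|\ge e^{-d}$$
at a point $x$ within distance $d$ of $B$. Fix one such function, and let $E=\{z\in B:|f_B(z)|\le2\sigma e^d\}$.

By polar coordinates about a lift of $x$, there is a direction $\omega$ for which $E'=\{s\in[0,1]:x+2ds\omega\in E\}$ has measure at least $c|E|d^{-m}$. The entire function $s\mapsto f_B(x+2ds\omega)/f_B(x)$ is bounded by $e^{Cd}$ for $|s|\le4$, by (4.3) and the bound on the spectrum. Lemma 1 gives
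$$1\le(C/|E'|)^{Cd}\,2\sigma e^{2d}.$$
Since $\sigma=e^{-\ell^3d}$, we get $|E|\le e^{-c\ell^3}$. A union bound shows that, with the stated probability, $x_i\notin E$ for all $B$ and $i$.

Suppose that the configuration in the statement exists, and choose $B\ni x_i$. Then $f_B$ exists, and $|f_B(x_i)|>2\sigma e^d$. Testing $w$ on $f_B$ gives $|w_if_B(x_i)|\le2\sigma$. Hence $|w_i|<e^{-d}$, a contradiction. ∎

### 4.2 A one-sided multiplier

The next lemma says that a localized function which is very small along part of a ray can have its spectrum pushed back in that direction, at almost no cost.

By polar coordinates, we can fix $c_1\in(0,1)$ with the following property. If $\mathcal E\subset B(0,3)$ has measure at least $|B(0,1)|/2$, then
$$\Big|\big\{\omega\in\mathbb S^{m-1}:\ |\{s\in[0,3]:s\omega\in\mathcal E\}|\ge c_1\big\}\Big|\ge c_1.\tag{4.4}$$

**Lemma 3.** *There are $c_2,c>0$, depending only on $m$, with the following property. Let $\Gamma\ge1$ and $\epsilon=e^{-2\Gamma}/3$, and let the integer $q$ be sufficiently large in terms of $\Gamma$. Let $\omega$ be a unit vector, and let $I\subset[0,3]$ have measure at least $c_1$. Suppose that $A:\mathbb R^m\to[0,1]$ satisfies*
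$$A(u)\le|u|^{-q}\ \text{ for }|u|\ge2,\qquad A\le e^{-\Gamma q}\ \text{ on }\bigcup_{s\in I}B(s\omega,\epsilon/2).$$
*Then there is a function $Q$ with $|Q|\le2e^{\Gamma q}$ and spectrum in*
$$\{\zeta:\ \zeta\cdot\omega\le-c_2\Gamma q,\ |\zeta|\le C_\Gamma q\}$$
*such that*
$$|1-Q(u)|\,A(u)\le2e^{-cq}+\mathbf 1\{|u|>\epsilon/8\}.$$

*Proof.* Write $u=s\omega+u'$ with $u'\perp\omega$, and put $T=2e^\Gamma+10$. Choose a smooth $T$-periodic function $v:\mathbb R\to[0,\Gamma]$, with derivatives bounded in terms of $\Gamma$, such that on $[-T/2,T/2]$:

- $v=\Gamma$ on $I$;
- $v(s)=1$ for $|s|\ge4$;
- $v(s)\le\mathbf 1\{|s|\ge3\}$ whenever $\operatorname{dist}(s,I)>\epsilon/4$.

The hypotheses on $A$ imply
$$A(u)\le e^{-qv(s)}\qquad\text{whenever }|u'|\le\epsilon/4.\tag{4.5}$$

The Poisson integral of $v$ at height $1/\Gamma$ is everywhere at least $c_*=c_1/(65\pi)$. For $|s|\le5$, the set $I$ alone contributes this much. For $5\le|s|\le T/2$, we have $v\ge1$ on $[s-1,s+1]$, which contributes at least $1/2$. The constant $c_*$ does not depend on $\Gamma$.

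Use the variable $z=e(-s/T)$, and let $O_0$ be the outer function in the unit disc with boundary modulus $e^v$. Then $|O_0|\ge1$ in the disc, and $|O_0|\ge e^{c_*}$ on the circle $|z|=e^{-2\pi/(\Gamma T)}$. Since $v$ is smooth, some Taylor polynomial $O$ of $O_0$, of degree at most $C_\Gamma$, satisfies
$$e^{-c_*/8}\le|O/O_0|\le e^{c_*/8}\qquad\text{for }|z|\le1.$$
Write $O^{-q}=\sum_ka_kz^k$. Cauchy's estimate gives $|a_k|\le\exp(-7c_*q/8+2\pi k/(\Gamma T))$. Define
$$k_0=\Big\lfloor\frac{c_*\Gamma Tq}{16\pi}\Big\rfloor,\qquad P=O^q\sum_{k\le k_0}a_kz^k.$$
On the unit circle, for large $q$,
$$|P|\le(k_0+1)e^{qv-5c_*q/8}\le e^{qv-c_*q/2}.\tag{4.6}$$
The polynomial $1-P$ is divisible by $z^{k_0+1}$. As a function of $s$, it therefore has spectrum in $[-C_\Gamma q,-c_2\Gamma q]$, where $c_2=c_*/(16\pi)$.

It remains to cut off in the variable $u'$. Choose $b_0:\omega^\perp\to[0,1]$, with spectrum in a ball of radius $C_\Gamma$, such that $b_0\ge3/4$ for $|u'|\le\epsilon/8$ and $b_0\le1/4$ for $|u'|\ge\epsilon/4$. One obtains it by convolving an indicator with a narrow nonnegative bandlimited kernel. With $k_1=\lceil8\Gamma q\rceil$, put
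$$\chi_\perp=\sum_{k\ge k_1/2}\binom{k_1}{k}b_0^k(1-b_0)^{k_1-k}\in[0,1].$$
Its spectrum lies in a ball of radius $C_\Gamma q$ in $\omega^\perp$. By Hoeffding's inequality, $1-\chi_\perp\le e^{-\Gamma q}$ for $|u'|\le\epsilon/8$, and $\chi_\perp\le e^{-\Gamma q}$ for $|u'|\ge\epsilon/4$.

Set $Q=\chi_\perp(1-P)$. It has the required size and spectrum. By (4.5) and (4.6), we have $\chi_\perp|P|A\le e^{-c_*q/2}$ everywhere. The identity $1-Q=(1-\chi_\perp)+\chi_\perp P$ completes the proof. ∎

### 4.3 Separating near-null functions from near-relations

**Proposition 1.** *Assume $\mathsf P(R,p,\eta,\delta)$, and let $K\in\mathcal K(\eta-1/\ell)$. In any $(K,R,p)$-model, with probability at least $1-e^{C\ell}\delta$, every near-null $f$ and every near-relation $w$ satisfy*
$$|f(x)|\,|w_i|<e^{-p}\qquad\text{whenever }\operatorname{dist}(x,x_i)\le R.$$

*Proof.* **Step 1: constants and the good event.** Fix a Schwartz function $\chi$, with spectrum in some ball $B(0,b)$, such that
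$$\chi(0)=1,\qquad|\chi|\le1,\qquad|\chi(u)|\le(1+|u|)^{-2}\ \text{ for }|u|\ge1.$$
Put $C_1=6b+1$. Let $\Gamma$ be a constant to be chosen, and let $\epsilon=e^{-2\Gamma}/3$. Fix a finite smooth partition of unity on $\mathbb S^{m-1}$ whose supports have diameter at most $\epsilon/6$. Let $\mathcal F$ be the finite family of those sums $\kappa$ of distinct members which satisfy $\int\kappa\ge c_1$.

For an integer $L'\in[\ell^3p,5R/\ell]$, put $\tau=\ell p/L'$. Then $p/R\le\tau\le\ell^{-2}$. For $\kappa\in\mathcal F$, define bodies $K^-$ and $K^+$ by
$$h_{K^-}=h_K+C_1\tau-\tfrac12c_2\Gamma\tau\kappa,\qquad h_{K^+}=h_K-C_1\tau+\tfrac12c_2\Gamma\tau\kappa.$$
For large $\ell$ they belong to $\mathcal K(\eta)$, by (K1). By (K3), both $|K|-|K^-|$ and $|K^+|-|K|$ are at least $(c\Gamma-C)\tau$, with $c,C$ independent of $\Gamma$. We now fix $\Gamma=\Gamma(m)$ so that
$$|K^-|\le|K|-\tau,\qquad|K^+|\ge|K|+\tau.\tag{4.7}$$

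Let $X\subset\mathbb R^m$ be the set of all lifts of the sample points. Consider the cubes $\mathcal C$ of side $L'$ with centres in $\mathbb Z^m\cap B(0,e^{2\ell})$. By (M1), each projects injectively to $\mathcal N$. By (M3), Bernstein's inequality and $m\ge2$,
$$\big|\#(X\cap\mathcal C)-|K|L'^m\big|\le2pL'^{m-1}\tag{4.8}$$
except with probability $e^{-\ell^2}$. Given their number, the points of $X\cap\mathcal C$ are independent and uniform in $\mathcal C$.

Let $F^\pm$ be the matrices (4.2) for these points and the bodies $K^\pm$. Since $\tau L'^m=\ell pL'^{m-1}$, it follows from (4.7), (4.8) and (K4) that $F^-$ is tall, that $F^+$ is wide, and that property $\mathsf P$ applies to both. There are at most $e^{C\ell}$ choices of $(L',\mathcal C,\kappa)$. Thus, with probability at least $1-e^{C\ell}\delta$, the conclusion of Lemma 2 holds, and for all these choices we have (4.8) and
$$s_{\min}(F^\pm)\ge e^{-p}.\tag{4.9}$$
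We work on this event, and suppose that $f$ and $w$ violate the proposition.

**Step 2: an extremal pair of points.** Extend $w$ periodically to $X$. Put $q=\ell^2p$ and $r_0=\ell^3p$, and maximize
$$\frac{|f(x)|\,|w_y|}{(r_0+|x-y|)^q}\qquad\text{over }x\in\mathbb R^m,\ y\in X.$$
By periodicity there is a maximizer $(x,y)$ with $|x|\le me^\ell$. Let $r=r_0+|x-y|$. The maximum is at least $e^{-p}(r_0+R)^{-q}$. Together with (4.3), this gives
$$r\le2(r_0+R),\qquad|f(x)|\ge e^{-3\ell q},\qquad|w_y|\ge e^{-3\ell q}.\tag{4.10}$$
Lemma 2 now forces $r>\ell^4p=\ell r_0$, and hence $r\le4R$. Maximality means that
$$\frac{|f(x')|}{|f(x)|}\cdot\frac{|w_{y'}|}{|w_y|}\le\Big(\frac{r_0+|x'-y'|}{r}\Big)^q\qquad(x'\in\mathbb R^m,\ y'\in X).\tag{4.11}$$

**Step 3: a dichotomy.** If $x'$ and $y'$ lie in one ball $B(z,\epsilon r)$, the right side of (4.11) is at most $(3\epsilon)^q=e^{-2\Gamma q}$. So for every $z$, one of the two ratios on the left is at most $e^{-\Gamma q}$ throughout $B(z,\epsilon r)$. One of these alternatives holds for at least half of the points $z\in B(x,r)$.

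- In *Case 1* it is the first ratio. Put $o=x$ and $a(z)=f(z)/f(x)$.
- In *Case 2* it is the second. Put $o=y$, with $a(z)=w_z/w_y$ on $X$ and $a=0$ elsewhere.

In both cases $a(o)=1$, and (4.11) gives $|a(z)|\le(1+|z-o|/r)^q$.

**Step 4: localization.** The function $a(z)\chi((z-o)/r)^q$ attains its largest modulus, which is at least one, at some $z_*\in B(o,r)$. Let $\chi_1$ be the multiple of $\chi((\cdot-o)/r)^q$ for which $(a\chi_1)(z_*)=1$. Then $|\chi_1|\le1$. Define
$$A(u)=|a\chi_1|(z_*+ru).$$
We have $A\le1$, and $A(u)\le|u|^{-q}$ for $|u|\ge2$. By Step 3, $A\le e^{-\Gamma q}$ on the $\epsilon$-neighbourhood of a set $\mathcal E\subset B(0,3)$ of measure at least $|B(0,1)|/2$.

Let $\kappa$ be the sum of those members of the partition of unity whose supports meet the set of directions in (4.4). Then $\kappa\in\mathcal F$. Every $\omega$ with $\kappa(\omega)>0$ is within $\epsilon/6$ of such a direction, so Lemma 3 applies to $A$ and $\omega$.

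Take $L'=\lceil r/\ell\rceil$. It lies in the range of Step 1, and $\tau\le q/r\le2\tau$. In the variable $z=z_*+ru$, Lemma 3 gives multipliers $Q_\omega$ with spectrum in
$$\{\zeta:\ \zeta\cdot\omega\le-c_2\Gamma\tau,\ |\zeta|\le C\tau\}.\tag{4.12}$$
Choose a cube $\mathcal C$ from Step 1 that contains $B(z_*,L'/4)$, and put
$$W(z)=\chi_1(z)\,\chi\Big(\frac{4(z-z_*)}{L'}\Big)^{\ell p},\qquad\rho(z)=\Big(1+\frac{|z-z_*|}{L'}\Big)^{-m-1}.$$
The spectrum of $W$ lies in $B(0,6b\tau)$. Moreover $|W|\le C\rho$ and $(aW)(z_*)=1$. Since $L'/4\le\epsilon r/8$, the decay of $\chi$ and Lemma 3 give
$$|aW|\le e^{-c\ell p}\rho\ \text{ outside }\mathcal C,\qquad|(1-Q_\omega)aW|\le e^{-c\ell p}\rho\ \text{ everywhere}.\tag{4.13}$$

Call a quantity *negligible* if it is at most $e^{-c\ell p}$. It remains negligible after multiplication by $e^{C\ell}$, and it is smaller than $e^{-p}$. Note that $\sigma e^{C\ell q}$ is negligible.

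**Step 5: Case 1.** The Schwartz function $g=aW$ has spectrum in $K_{C_1\tau}$. It equals one at $z_*$, and by (4.10) it is negligible on $X$.

We claim that $\hat g(\xi)$ is negligible for $\xi\notin K^-$. Choose $\omega$ with $\xi\cdot\omega>h_{K^-}(\omega)$. If $\kappa(\omega)=0$, then $\xi\notin K_{C_1\tau}$ and $\hat g(\xi)=0$. Otherwise (4.12) shows that $\xi$ is outside the spectrum of $gQ_\omega$. Then $|\hat g(\xi)|\le\|(1-Q_\omega)g\|_{L^1}$, which is negligible by (4.13).

By Poisson summation, the claim and (4.13), the trigonometric polynomial
$$L'^{-m}\sum_{\xi\in K^-\cap L'^{-1}\mathbb Z^m}\hat g(\xi)\,e(\xi\cdot z)$$
differs negligibly from $g$ on $\mathcal C$. Its value at $z_*$ shows that its coefficient vector has norm at least $e^{-C\ell}$. Its values on $X\cap\mathcal C$ are negligible. This contradicts (4.9) for the tall matrix $F^-$.

**Step 6: Case 2.** Let $\xi\in K^+$. We first choose $Q$, equal to $1$ or to some $Q_\omega$, such that $Q(z)e(\xi\cdot z)$ has spectrum in $K_{-C_1\tau}$.

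If $\xi\in K_{-C_1\tau}$, take $Q=1$. Otherwise write $\xi=\xi_0+s\omega$, where $\xi_0$ is the nearest point of $K_{-C_1\tau}$ and $\omega$ is the outer normal there. Then $0<s\le\frac12c_2\Gamma\tau\kappa(\omega)$. In particular $\kappa(\omega)>0$, and we take $Q=Q_\omega$. For $\zeta$ in the set (4.12), the vector $v=s\omega+\zeta$ satisfies
$$|v|^2\le C\tau^2\le\tfrac12c_2\Gamma\tau\le-v\cdot\omega.$$
Hence $\xi+\zeta\in K_{-C_1\tau}$ by (K2), as required.

The Schwartz function $\phi(z)=W(z)Q(z)e(\xi\cdot z)$ therefore has spectrum in $K_{-p/R}$. By (M2) its periodization belongs to $V$. The periodization is bounded by $Ce^{\Gamma q}$, because the orbits of $G$ are $L'$-separated. Testing the near-relation on it and using (4.10), we get
$$\Big|\sum_{z\in X}a(z)\phi(z)\Big|\le C\sigma e^{\Gamma q+3\ell q},$$
which is negligible. Since $\sum_{z\in X}\rho(z)\le CN$, the bounds (4.13) allow us to replace $Q$ by $1$ and to discard the points outside $\mathcal C$. Thus
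$$\sum_{z\in X\cap\mathcal C}(aW)(z)\,e(\xi\cdot z)$$
is negligible for every $\xi\in K^+$. But $z_*\in X\cap\mathcal C$ and $(aW)(z_*)=1$. This contradicts (4.9) for the wide matrix $F^+$. ∎

### 4.4 Proof of Theorem 1

A rectangular matrix has exact null vectors on one side. Concentration shows that they are present near every location. Proposition 1 then rules out approximate null vectors on the other side.

**Proposition 2.** *Property $\mathsf P(R,p,\eta,\delta)$ implies $\mathsf P(R',\ell^7p,\eta-1/\ell,e^{C\ell}\delta)$, where*
$$R'=\min\Big\{e^\ell,\ (pR^m/\ell^2)^{2/(m+2)}\Big\}.$$

*Proof.* Only $R<L\le R'$ needs an argument. Adding rows to a tall matrix, or deleting rows from a wide one, does not decrease $s_{\min}$. We may therefore assume
$$pL^{m-1}\le\big|N-|K|L^m\big|\le pL^{m-1}+1.$$
The torus $\mathbb R^m/L\mathbb Z^m$, with $V$ spanned by the characters with frequencies in $K$, is then a $(K,R,p)$-model. By (K4), $|N-\dim V|\ge pL^{m-1}/2$.

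Partition the torus into congruent cubes $\mathcal Q$ of diameter at most $R$ and side at least $R/(2\sqrt m)$. For each cube we define a random variable $Y$.

*If $F$ is wide*, let $(f_k)$ be an orthonormal basis of the functions in $V$ that vanish at all sample points, and put
$$Y=L^{-m}\int_{\mathcal Q}\sum_k|f_k|^2.$$
Dropping the constraint at $x_i$ adds at most one basis function. So $Y$ lies in an interval of length one that does not depend on $x_i$.

*If $F$ is tall*, let $(w^k)$ be an orthonormal basis of $\ker F^{\mathsf T}$, and put
$$Y=\sum_k\sum_{i:\,x_i\in\mathcal Q}|w_i^k|^2.$$
The vectors in this kernel with $w_i=0$ form a subspace of codimension at most one, which does not depend on $x_i$. Again $Y$ lies in an interval of length one that does not depend on $x_i$.

In both cases, translation invariance and $L\le R'$ give
$$\mathbb EY\ge\tfrac12pL^{m-1}\frac{|\mathcal Q|}{L^m}\ge\frac{cpR^m}{L}\ge c\ell^2L^{m/2}.$$
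Since $N\le CL^m$, McDiarmid's inequality [18] yields
$$\mathbb P(Y\le\tfrac12\mathbb EY)\le\exp\Big(-\frac{(\mathbb EY)^2}{2N}\Big)\le e^{-c\ell^4}.$$
Thus, with probability at least $1-e^{C\ell}\delta$, we have $Y\ge1$ for every cube, and the conclusion of Proposition 1 holds.

On this event, suppose that $s_{\min}(F)<\sigma$. If $F$ is wide, there is a unit near-relation $w$, and $|w_i|\ge N^{-1/2}$ for some $i$. In the cube containing $x_i$, the bound $Y\ge1$ gives a point $x$ with $\sum_k|f_k(x)|^2\ge1$. Hence some unit function $f\in V$ vanishes on the sample and has $|f(x)|\ge1$.

If $F$ is tall, there is a unit near-null $f$, and $|f(x)|\ge1$ for some $x$. In the cube containing $x$, the bound $Y\ge1$ gives a point $x_i$ and a unit vector $w\in\ker F^{\mathsf T}$ with $|w_i|\ge N^{-1/2}$.

In either case $\operatorname{dist}(x,x_i)\le R$ and $|f(x)||w_i|\ge N^{-1/2}\ge e^{-p}$. This contradicts Proposition 1. ∎

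*Proof of Theorem 1.* Let $\ell=\lceil\log n\rceil$, and define
$$p_j=\ell^{4m+9+7j},\qquad R_0=\ell p_0,\qquad R_{j+1}=\min\big\{e^\ell,(p_jR_j^m/\ell^2)^{2/(m+2)}\big\}.$$
Let $J$ be the first index with $R_J=e^\ell$. Until this cap is reached, we have $R_{j+1}\ge\ell^7R_j$ and the following further bounds.

- If $m\ge3$, then $R_{j+1}\ge R_j^{6/5}$. Hence $J\le C\log\ell$ and $\log p_{J+1}\le C(\log\ell)^2$.
- If $m=2$, then $R_{j+1}\ge\ell^{j+1}R_j$. Hence $J\le C\sqrt{\ell/\log\ell}$ and $\log p_{J+1}\le C\sqrt{\ell\log\ell}$.

In both cases $J=o(\ell)$ and $p_{J+1}\le E_n=e^{o(\ell)}$. In particular, (4.1) holds at every stage.

Property $\mathsf P(R_0,p_0,1/2,e^{-\ell^2})$ holds vacuously, because $R_0<\ell^3p_0$. Applying Proposition 2 a total of $J$ times gives
$$\mathsf P\big(e^\ell,\ p_J,\ \tfrac12-J/\ell,\ e^{CJ\ell-\ell^2}\big).$$

Now dilate $\mathcal M$ by the factor $\sqrt{\mu_n}/(2\pi)$, and let $R\asymp n^{1/m}$ be the diameter of the dilated manifold. Take $V=V_n$ and $N=n$, and let $K$ be the closed unit ball. For large $n$ this is a $(K,R,p_J)$-model.

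Indeed, (M1) is clear, and (M3) follows from (2.1). The functions in $V$ have spectrum in $K$. The periodization of a Schwartz function with spectrum in a smaller concentric ball is a $G$-invariant trigonometric polynomial with frequencies in that ball. It is therefore a sum of eigenfunctions whose original eigenvalues are strictly below $\mu_n$, which proves (M2).

Proposition 1 applies, with failure probability at most $e^{C(J+1)\ell-\ell^2}\le e^{-(\log n)^2/2}$. Suppose that $s_{\min}(\Phi_n)<e^{-p_{J+1}}$. Since $\Phi_n$ is square, there are both a unit near-null $f$ and a unit near-relation $w$. For some $x$ and $i$ we then have
$$|f(x)||w_i|\ge n^{-1/2}\ge e^{-p_J}.$$
All distances are at most $R$, so this is impossible on the event of Proposition 1. ∎

### 4.5 Proof of Theorem 2

Constants may now depend on $\mathcal M$, $t$ and $\psi$. The argument is deterministic and valid in every dimension. Let $B_n\ge1$ satisfy
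$$\|v\|\le B_n\|v\|_n\qquad\text{for all }v\in V_n.\tag{4.14}$$
On the event of Theorem 1 we may take $B_n=\sqrt n\,e^{E_n}$.

Split each function as $f=f_<+f_\ge$, according to whether $\mu_j<\Lambda$. Since $\Lambda\le\mu_{n+1}$, we have $f_<\in V_n$. Group the remaining eigenvalues by the integer part of $\psi(\mu_j)-\psi(\Lambda)$. Then (2.1) gives $\sum_{\mu_j\ge\Lambda}e^{-\psi(\mu_j)}|\varphi_j(x)|^2\le Cne^{-\psi(\Lambda)}$. Also, $tu-\psi(u)$ is convex, is bounded below and vanishes at zero. These two facts yield
$$\|f_\ge\|_\infty\le C\sqrt n\,e^{-\psi(\Lambda)/2}\|f\|_\psi,\qquad e^{-t\Lambda/2}\|f_<\|_{\mathcal H_t}\le Ce^{-\psi(\Lambda)/2}\|f\|_\psi.\tag{4.15}$$

For $v\in\mathcal H_t$, put $[v]=\|v\|_n+e^{-t\Lambda/2}\|v\|_{\mathcal H_t}$. By (2.1) and (4.14),
$$\|v_<\|_\infty\le C\sqrt nB_n\big(\|v\|_n+\|v_\ge\|_\infty\big).$$
Apply (4.15) with the weight $tu$, and then the inequality $\|v\|_\gamma\le\|v\|^{1-\gamma}\|v\|_{\mathcal H_t}^\gamma$. We obtain
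$$\|v\|_\infty\le CnB_n[v],\qquad\|v\|_\gamma\le CnB_ne^{\gamma t\Lambda/2}[v]\quad(0\le\gamma\le1).\tag{4.16}$$

Next we show that
$$[\mathcal L_\lambda y]\le2B_n\|y\|_n.\tag{4.17}$$
By (2.2), $\|\mathcal L_\lambda y\|_n\le\|y\|_n$. If $\lambda=e^{-t\Lambda}$, then (2.2) also gives $\|\mathcal L_\lambda y\|_{\mathcal H_t}\le\lambda^{-1/2}\|y\|_n$, and (4.17) follows.

Otherwise $\Lambda=\mu_{n+1}$. The function $\mathcal L_\lambda y$ is a combination of the $H_t(\cdot,x_i)$, so it is the least-norm interpolant of its own sample values. Comparing it with the interpolant from $V_n$ gives $\|\mathcal L_\lambda y\|_{\mathcal H_t}\le e^{t\mu_n/2}B_n\|y\|_n$. This proves (4.17).

Finally, let $v=f^*_<-\mathcal L_\lambda Sf^*_<$. By (2.2),
$$\|v\|_{\mathcal H_t}\le\|f^*_<\|_{\mathcal H_t},\qquad\|v\|_n\le\sqrt\lambda\,\|f^*_<\|_{\mathcal H_t}.$$
Since $\lambda\le e^{-t\Lambda}$, (4.15) gives $[v]\le Ce^{-\psi(\Lambda)/2}\|f^*\|_\psi$. The error decomposes as
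$$f_{D,\lambda}-f^*=-v+\mathcal L_\lambda\big((f^*_\ge(x_i)+\varepsilon_i)_i\big)-f^*_\ge.$$
Apply (4.15)–(4.17) to these terms. For the power norms, also use $\|f^*_\ge\|_\gamma\le e^{-(\beta-\gamma)t\Lambda/2}\|f^*\|_\beta$. Both asserted bounds follow with the factor $Cn^{3/2}B_n^2$, which is at most $e^{3E_n}$ for large $n$. ∎

## 5 Lower Bound Analysis

*Proof of Theorem 3(a).* This is the classical width argument. Some nonzero $f\in V_{n+1}$ vanishes at all the inputs. It satisfies
$$\|f\|\ge e^{-\psi(\mu_{n+1})/2}\|f\|_\psi,\qquad\|f\|_\gamma\ge e^{-(\beta-\gamma)t\mu_{n+1}/2}\|f\|_\beta.$$
The targets $f$ and $-f$ give the same data. In each norm, one of them is therefore estimated with error at least the norm of $f$. Normalizing $f$ completes the proof. ∎

*Proof of Theorem 3(b).* As in [5], we use the polynomial $\Pi(z)=\prod_i(z-e(x_i))$. For uniform $x$, the variable $\log|1-e(x)|$ has mean zero, variance $\pi^2/12$, and finite exponential moments near zero. By the central limit theorem, $\mathbb P(|\Pi(1)|\ge e^{\sqrt n/4})$ tends to a limit greater than $1/3$.

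Let $n=2k+1$, so that $V_n$ consists of the trigonometric polynomials of degree at most $k$. Its Lagrange basis functions have modulus
$$\prod_{l\ne i}\frac{|e(x)-e(x_l)|}{|e(x_i)-e(x_l)|}.$$
Apply Chernoff's bound to the logarithms of the denominators, and to those of the numerators at the $n$ points of $n^{-1}\mathbb Z/\mathbb Z$. The discrete Parseval identity then shows that (4.14) holds with $B_n=e^{tn}$, with probability tending to one.

Take $f(x)=e((k+1)x)$, and let $v\in V_n$ interpolate it. Then $f(x)-v(x)=e(-kx)\Pi(e(x))$, so $\|v\|_\infty\ge|\Pi(1)|-1$.

The function $v-\mathcal L_0Sf=v-\mathcal L_0Sv$ vanishes on the sample. Its $\mathcal H_t$ norm is at most $\|v\|_{\mathcal H_t}\le e^{t\mu_n/2}\|v\|_\infty$. Since $\mu_{n+1}-\mu_n=4\pi^2n$, the bound (4.16) with $\Lambda=\mu_{n+1}$ gives
$$\|v-\mathcal L_0Sf\|_\infty\le Cne^{tn-2\pi^2tn}\|v\|_\infty\le\tfrac12\|v\|_\infty.$$
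Hence, with probability at least $1/3$,
$$\|f-\mathcal L_0Sf\|_\infty\ge\tfrac12e^{\sqrt n/4}-2.$$
For large $n$, the real or the imaginary part of $f$ thus has interpolation error at least $e^{\sqrt n/5}$. Its $\psi$-norm is at most $e^{\psi(\mu_{n+1})/2}$, and normalizing it proves the claim. ∎
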